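# A Note on the Best Formulas of Latała's Type for Moments of Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latała's formula estimates the $L_p$ norm of a sum of independent random variables, all nonnegative ($p\ge1$) or all symmetric ($p\ge2$), by adding up one number for each summand. We find how accurate such a formula can be when $p$ is large. If this number may be any nonnegative functional of the law that is nondecreasing under dilation, the least ratio of the upper constant to the lower one is $\frac32\big(1-\frac{\ln p}{p}+O(\frac1p)\big)$. If the formula keeps Latała's product form, the least ratio tends to $2\sqrt2/(e\ln2)=1.5011\ldots$ as $p\to\infty$. The lower bounds come from explicit examples, and the upper bounds from explicit formulas.

## 1. Introduction

Let $S$ be the sum of independent random variables $X_1,\dots,X_n$ in $L_p$. We always assume one of two cases: the variables are nonnegative and $p\ge1$, or they are symmetric and $p\ge2$. Latała (1997) showed that the quantity
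$$|||(X_k)|||_p=\inf\Big\{\lambda>0:\ \prod_k\mathbb E|1+X_k/\lambda|^p\le e^p\Big\}\tag{1.1}$$
satisfies
$$\frac{e-1}{2e^2}\,|||(X_k)|||_p\le\|S\|_p\le e\,|||(X_k)|||_p.\tag{1.2}$$
The ratio of the two constants is about $23.4$. For nonnegative variables, Hitczenko and Montgomery-Smith (1999) raised the left-hand constant to about $0.1549$, which reduces the ratio to about $17.5$. We know of no smaller published ratio that is uniform in $p$. Much more is known about best constants in Rosenthal's inequality, but those grow with $p$ (see Johnson, Schechtman and Zinn (1985) and Pinelis (2015)).

What makes (1.1) useful is that, after taking logarithms, each summand contributes one number and these numbers are added. This is the idea of an effective size in Kleinberg, Rabani and Tardos (2000), and Molinaro (2019) used (1.1) in this way in stochastic optimization. We ask how far the ratio can be reduced if the formula itself may be changed, provided that it keeps this feature.

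Fix $p$ and one of the two cases. A *size function* assigns to each random variable $X$ of the given kind a number $\Phi(X)\in[0,\infty]$, depending only on the law of $X$, in such a way that $\Phi(sX)$ is nondecreasing in $s>0$. Put
$$N_\Phi=\inf\Big\{\lambda>0:\ \sum_k\Phi(X_k/\lambda)\le1\Big\}.$$
The *distortion* of $\Phi$ is the infimum of $B/A$ over positive constants such that $AN_\Phi\le\|S\|_p\le BN_\Phi$ for all sequences. Let $D_p$ be the infimum of the distortions of all size functions. These may depend on $p$ in any way.

We say that $\Phi$ is of *product type* if
$$\Phi(X)=\frac{\ln\mathbb E\varphi(|X|)}{\ln L},$$
where $L>1$ and $\varphi:[0,\infty)\to[1,\infty)$ is nondecreasing with $\varphi(0)=1$. Formula (1.1) is of this type in both cases. Let $D_p^\times$ be the infimum of the distortions of size functions of product type.

We prove that, in both cases,
$$\frac cp\Big(\frac32\Big)^p\le (D_p)^p\le\frac Cp\Big(\frac32\Big)^p,
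\qquad
\lim_{p\to\infty}D_p^\times=K:=\frac{2\sqrt2}{e\ln2}=1.5011\ldots\tag{1.3}$$
Thus no size functions give a ratio below $3/2$ uniformly in $p$, and the ratio $3/2$ is achieved for all sufficiently large $p$. The product form costs slightly more, but less than a tenth of a percent in the limit.

The first estimate also has a version that mentions no formula. Let $R_p$ be the least constant such that every square array $(X_{ij})$ of independent random variables of the given kind satisfies
$$\min_j\Big\|\sum_iX_{ij}\Big\|_p\le R_p\max_i\Big\|\sum_jX_{ij}\Big\|_p.$$
Then $R_p$ obeys the same two-sided estimate as $D_p$.

Section 2 contains the examples, and Sections 3 and 4 contain the formulas that match them. These formulas treat the small values of the summands by exponential moments and the large values separately, an idea taken from Hahn and Klass (1997) and Hitczenko and Montgomery-Smith (2001). The passage from arrays to size functions is the double counting familiar from weighted voting; see Taylor and Zwicker (1992).

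Throughout, $c$ and $C$ are positive absolute constants, not necessarily the same at each occurrence. We write $x_+=\max(x,0)$, $\mathbb E[Z;A]=\mathbb E(ZI_A)$ and $\theta_0=\frac12\ln2$. The symbol $\varepsilon$ stands for the constant $1$ in the nonnegative case and for a random sign in the symmetric case.

## 2. Lower bounds via rare jumps

In this section we bound $D_p$ and $D_p^\times$ from below. The main point is that a rare jump of height $2$ must have a very small size, because many such jumps can be added without making the norm exceed $1$. Yet one of them, added to a summand of modulus close to $1$, raises the norm to almost $(1+2)/2$.

Suppose that $D$ exceeds the distortion of $\Phi$. After replacing $\Phi(X)$ by $\Phi(aX)$ for a suitable $a>0$, we have, for all sequences,
$$\|S\|_p\le1\ \Longrightarrow\ \sum_k\Phi(X_k)\le1\ \Longrightarrow\ \|S\|_p\le D.\tag{2.1}$$
Indeed, take $a$ slightly smaller than the lower constant $A$. This rescaling preserves product type.

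Let $Y(a,q)$ be a random variable that equals $a\varepsilon$ with probability $q$ and $0$ otherwise. If $S$ is the sum of $n$ independent copies of $Y(2,q_n)$, where $q_n=2^{-p}\ln2/n$, then
$$\mathbb E|S|^p\le\sum_{k\ge1}(2k)^p\frac{(nq_n)^k}{k!}\le\sum_{k\ge1}\frac{(2^pnq_n)^k}{k!}=1,\tag{2.2}$$
since $2k\le2^k$.

**Theorem 2.1.** *In both cases,*
$$(D_p)^p\ge (R_p)^p\ge\frac1{416\,p}\Big(\frac32\Big)^p.$$

*Proof.* Let $\Phi$ satisfy (2.1), and take a square array in which every row sum has norm at most $1$. The sizes in each row add up to at most $1$, so the same is true of some column. The sum of that column has norm at most $D$. Hence $R_p\le D_p$.

Now put $m=\lceil p\rceil$ and $n=48m$. Consider an $(n+1)\times(n+1)$ array of independent variables with
$$X_{ii}\sim(1-1/p)\varepsilon,\qquad X_{i,n+1}\sim\varepsilon/p,\qquad X_{n+1,i}\sim Y(2,q_n)\qquad(i\le n),$$
and zeros elsewhere. The first $n$ row sums are bounded by $1$ in modulus, and the last has norm at most $1$ by (2.2).

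Each of the first $n$ column sums has $p$-th absolute moment at least
$$\frac{q_n}2\Big(3-\frac1p\Big)^p\ge\frac{q_n3^p}3\ge\frac{\ln2}{288\,p}\Big(\frac32\Big)^p\ge\frac1{416\,p}\Big(\frac32\Big)^p.$$

It remains to check that the last column sum has norm at least $2$. This is clear in the nonnegative case. In the symmetric case, group its $n$ signs into $m$ blocks of length $48$, with sums $B_1,\dots,B_m$. Hölder's inequality gives
$$\mathbb E|B_j|\ge(\mathbb EB_j^2)^{3/2}(\mathbb EB_j^4)^{-1/2}\ge4.$$
Write $B_j=\varepsilon_j|B_j|$ in law, with independent signs $\varepsilon_j$. By Jensen's inequality,
$$\Big\|\sum_jB_j\Big\|_p\ge4\Big\|\sum_{j\le m}\varepsilon_j\Big\|_p\ge4m\,2^{(1-m)/p}\ge2p.$$
Dividing by $p$ completes the proof. ∎

For formulas of product type there is a second obstruction, and the two cannot both be avoided.

**Theorem 2.2.** *In both cases, $\liminf_{p\to\infty}D_p^\times\ge K$.*

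*Proof.* Let $\Phi$ be of product type and satisfy (2.1), and write $L=e^{Hp}$. Fix integers $0<j<m$, and put $\beta=j/m$ and $s=2+\beta$.

Apply the first implication in (2.1) to $m$ copies of $\varepsilon/m$. Then apply it to the sequence in (2.2), and let $n\to\infty$. We obtain
$$\varphi(1/m)\le e^{Hp/m},\qquad(\varphi(2)-1)\,2^{-p}\ln2\le Hp.\tag{2.3}$$

Suppose first that $H\ge\theta_0$. Take $j$ copies of $\varepsilon/m$ and one copy of $Y(2,r)$, where
$$r=2^{-p}\ln2\cdot\frac{e^{(1-\beta)\theta_0p}-1}{\theta_0p}<1.$$
The function $(e^{(1-\beta)x}-1)/x$ increases for $x>0$, so (2.3) gives
$$1+r(\varphi(2)-1)\le e^{(1-\beta)Hp}.$$
The sizes therefore add up to at most $\beta+(1-\beta)=1$. By (2.1), $D^p\ge2^{-j}rs^p$.

Suppose next that $H\le\theta_0$. Take $k=sm$ copies of $Y(1/m,r')$, where
$$r'=\frac{e^{\theta_0p/k}-1}{e^{\theta_0p/m}-1}<1.$$
The function $(y^{1/s}-1)/(y-1)$ decreases for $y>1$, so (2.3) gives
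$$1+r'(\varphi(1/m)-1)\le e^{Hp/k}.$$
Again the sizes add up to at most $1$, and so $D^p\ge(r'/2)^ks^p$.

Neither bound depends on $\varphi$ or $L$. As $p\to\infty$, the $p$-th root of each tends to $se^{\theta_0(1-s)}$. Finally, let $s$ tend to $1/\theta_0\in(2,3)$ through rational numbers. The limit is $e^{\theta_0-1}/\theta_0=K$. ∎

*Remark.* The limit $3/2$ cannot be beaten by a supremum $N=\sup_\alpha N_{\Phi_\alpha}$ of any number of formulas either. Suppose that $N\le\|S\|_p\le DN$ for all sequences. For every $\alpha$ and $\lambda>1$, both $\varepsilon/(m\lambda)$ and $Y(2,q_m)/\lambda$ have $\Phi_\alpha$-size at most $1/m$. So $N\le1$ for the sequence made of $m-1$ copies of $\varepsilon/m$ and one copy of $Y(2,q_m)$. Thus $D^p\ge2^{-m}q_m(3-1/m)^p$. Now let $p\to\infty$ and then $m\to\infty$.

## 3. A product formula with limiting ratio $K$

Here we show that Theorem 2.2 is sharp. Put
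$$\psi(x)=e^x\quad(0\le x\le1),\qquad\psi(x)=ex\quad(x>1).$$
In the nonnegative case let $\varphi_p=\psi^p$. In the symmetric case let
$$\varphi_p(x)=\cosh(px)\quad(0\le x\le1),\qquad\varphi_p(x)=\tfrac12\big(1+(ex)^p\big)\quad(x>1).$$

**Theorem 3.1.** *Let*
$$N=\inf\Big\{\lambda>0:\ \prod_k\mathbb E\varphi_p(|X_k|/\lambda)\le5\cdot2^{p/2}\Big\}.$$
*For nonnegative variables and $p\ge1$,*
$$2^{-1/p}\,\frac{\ln2}2\,N\le\|S\|_p\le5^{1/p}\,\frac{\sqrt2}e\,N.$$
*For symmetric variables and $p\ge2$,*
$$\frac{\ln2}2\,N\le\|S\|_p\le20^{1/p}\,\frac{\sqrt2}e\,N.$$
*Consequently $D_p^\times\to K$ in both cases.*

We use two standard facts, valid in both cases. The first is the contraction principle. If $Y_k=s_k(|X_k|)X_k$ for measurable functions $s_k$ with values in $[0,1]$, then
$$x_+^p\le\mathbb E\Big(x+\sum_kY_k\Big)_+^p\le\mathbb E(x+S)_+^p\qquad(x\in\mathbb R).\tag{3.1}$$
In the symmetric case this follows by conditioning on the moduli, since $s\mapsto\mathbb E(y+s\varepsilon)_+^p$ is even and convex. The second fact is
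$$\sum_k\mathbb E(X_k)_+^p\le\mathbb ES_+^p.\tag{3.2}$$
In the symmetric case this follows from $\mathbb E|S|^p\ge\mathbb E(\sum X_k^2)^{p/2}$.

The following lemma will also be used in Section 4.

**Lemma 3.2.** *Let $\theta,b>0$ and $T\ge1$ be such that $e^{\theta s}\le s$ for $T\le s\le T+b$, and put $t=\theta p$. Let $\Sigma$ be the sum of independent variables $Y_1,\dots,Y_n$, all nonnegative or all symmetric, with $|Y_k|\le b$. If $\mathbb E\Sigma_+^p\le1/2$, then*
$$\mathbb Ee^{t\Sigma}\le2\,\mathbb E[e^{t\Sigma};\Sigma<T]\le3e^t.$$

*Proof.* Let $\Sigma_k$ be the partial sums. Then $M_k=e^{t\Sigma_k}/\mathbb Ee^{t\Sigma_k}$ is a martingale of mean one, and its denominators are at least $1$. Let $\tau$ be the first $k$ with $\Sigma_k\ge T$, or $\infty$ if there is none.

On $\{\tau\le n\}$ we have $T\le\Sigma_\tau\le T+b$, and hence $M_\tau\le\Sigma_\tau^p$. Since $(\Sigma_k)_+^p$ is a submartingale, $\mathbb E[M_\tau;\tau\le n]\le1/2$. Optional stopping now gives $\mathbb E[M_n;\tau>n]\ge1/2$, which implies the first inequality.

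For the second, note that $e^{\theta(s-1)}\le s$ holds at $s=1$ and at $s=T$, and so between them. Hence $e^{ts}\le e^t(1+s_+^p)$ for all $s<T$. ∎

*Proof of Theorem 3.1.* We begin with the right-hand inequalities. The function $\ln\psi$ is concave and vanishes at $0$, so $\psi(x+y)\le\psi(x)\psi(y)$. Also $ex\le\psi(x)\le e^x$. In the nonnegative case this gives
$$e^p\,\mathbb ES^p\le\prod_k\mathbb E\varphi_p(X_k).$$

In the symmetric case, condition on the moduli. Let $I=\{k:|X_k|>1\}$ and $S'=\sum_{k\notin I}X_k$. Then
$$(eS_+)^p\le(1+e^{pS'})\prod_{k\in I}\psi\big((X_k)_+\big)^p.$$
The average of the right side over the signs is at most $2\prod_k\varphi_p(|X_k|)$. Therefore
$$e^p\,\mathbb E|S|^p\le4\prod_k\mathbb E\varphi_p(|X_k|).$$
Both right-hand inequalities follow by scaling.

For the left-hand inequalities, it is enough to show that $\mathbb ES_+^p\le1/2$ implies $N\le1/\theta_0$. Let $\bar X_k=X_kI(|X_k|\le2)$ and $t=\theta_0p$. Since $2^{s/2}\le s$ on $[2,4]$, Lemma 3.2 applies with $\theta=\theta_0$ and $b=T=2$. Together with (3.1), it gives
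$$\prod_k\mathbb Ee^{t\bar X_k}\le3\cdot2^{p/2}.$$
Next, $\psi(\theta_0x)\le x$ for $x\ge2$, because $2<1/\theta_0<4$ and $e\theta_0<1$. In the symmetric case we also have $\varphi_p\le\frac12(1+\psi^p)$. Hence, in both cases,
$$\mathbb E\varphi_p(\theta_0|X_k|)\le\mathbb Ee^{t\bar X_k}+\mathbb E(X_k)_+^p\le\mathbb Ee^{t\bar X_k}\cdot\exp\big(\mathbb E(X_k)_+^p\big).$$
By (3.2), the product over $k$ is at most $3\sqrt e\cdot2^{p/2}<5\cdot2^{p/2}$, as required. The last assertion of the theorem follows from these inequalities and Theorem 2.2. ∎

*Remark.* The ratios in Theorem 3.1 are $10^{1/p}K$ and $20^{1/p}K$. They are below $15.1$ and $6.8$ over the whole of their respective ranges of $p$.

Their limit could not have been reached by sharpening the constants in (1.2). In the nonnegative case, $\|S\|_p/|||(X_k)|||_p$ tends to $1$ for $n$ copies of the constant $1/n$ as $n\to\infty$. It tends to $(e^p-1)^{1/p}$ for the single variable $Y(a,a^{-p})$ as $a\to\infty$. So the distortion of (1.1) is at least $(e^p-1)^{1/p}$, which tends to $e$.

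## 4. A size function with limiting ratio $3/2$

We now give up the product form and match Theorem 2.1, including its factor $1/p$. In this section
$$\theta=0.35,\qquad b=1.75,\qquad T=2.1,\qquad t=\theta p,\qquad\bar X=XI(|X|\le b).$$
Since $e^{0.735}<2.1$ and $e^{1.3475}<3.85$, these numbers satisfy the hypothesis of Lemma 3.2 by convexity.

Let $h(x)=\sqrt{2x}$ for $b<x\le2$, let $h(x)=x$ for $2<x\le T$, and let $h(x)=0$ otherwise. Define the nonnegative quantities
$$w(X)=\frac1t\ln\mathbb Ee^{t\bar X},\qquad u(X)=\mathbb Eh(X)^p,\qquad v(X)=\mathbb EX_+^p,$$
and put
$$\Psi=\max\Big\{w,\ \min\Big(w+\frac u8,\frac14\Big)\Big\}+\frac vp,
\qquad
\Phi(X)=\frac1{1+13/p}\ \sup_{0<s\le1}\Psi(sX).\tag{4.1}$$
Here $w$ measures the small values and $v$ the large ones. The term $u$ puts a price on the jumps of height near $2$ that were used in Section 2. Clearly $\Phi$ is a size function.

**Theorem 4.1.** *In both cases, the size function (4.1) satisfies*
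$$\frac12\,N_\Phi^p\le\mathbb E|S|^p\le\frac Cp\Big(\frac32\Big)^pN_\Phi^p.$$
*Consequently $(R_p)^p\le(D_p)^p\le\frac Cp(3/2)^p$.*

We split the moment according to which summands are large; compare Hitczenko and Montgomery-Smith (2001, Section 6). For $I\subset\{1,\dots,n\}$ let
$$A_I=\mathbb E\Big[\Big(\sum_{i\in I}X_i+\sum_{j\notin I}\bar X_j\Big)_+^p;\ X_i>b\text{ for all }i\in I\Big].$$

**Lemma 4.2.** *We always have $\mathbb ES_+^p\le\sum_IA_I$. If $\mathbb ES_+^p\le1/2$, then $\sum_IA_I\le3/4$.*

*Proof.* The first statement holds because $X_j\le\bar X_j$ whenever $X_j\le b$.

For the second, (3.2) and Chebyshev's inequality give
$$\sum_j\mathbb P(|X_j|>b)\le\max\Big(\frac1{2b},\frac1{b^2}\Big)<\frac13.$$
Let $E_I$ be the event that $X_i>b$ for $i\in I$ and $|X_j|\le b$ for $j\notin I$. These events are disjoint.

Let $\tilde X_j$ be independent variables, also independent of $(X_k)$, where $\tilde X_j$ has the law of $X_j$ conditioned on $|X_j|\le b$. Then $\bar X_j$ has the law of $\tilde X_j$ times an independent variable with values in $\{0,1\}$. Hence, by (3.1),
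$$\mathbb E[S_+^p;E_I]\ge\frac23\,\mathbb E\Big[\Big(\sum_{i\in I}X_i+\sum_{j\notin I}\tilde X_j\Big)_+^p;\ X_i>b\text{ for all }i\in I\Big]\ge\frac23A_I.$$
Now sum over $I$. ∎

*Proof of Theorem 4.1.* We prove the two implications
$$\mathbb ES_+^p\le\frac12\ \Longrightarrow\ \sum_k\Psi(X_k)\le1+\frac{13}p,\tag{4.2}$$
$$\sum_k\Psi(X_k)\le1+\frac{13}p\ \Longrightarrow\ \mathbb ES_+^p\le\frac Cp\Big(\frac32\Big)^p.\tag{4.3}$$
They suffice. Indeed, by (3.1), the hypothesis of (4.2) passes to $(s_kX_k)$ for any constants $s_k\in(0,1]$, so it implies $\sum\Phi(X_k)\le1$. In turn, $\sum\Phi(X_k)\le1$ implies the hypothesis of (4.3). The theorem follows by scaling, since $\mathbb ES_+^p\le\mathbb E|S|^p\le2\mathbb ES_+^p$.

Write $w_k,u_k,v_k$ for the values of $w,u,v$ at $X_k$, and let $W=\sum w_k$ and $V=\sum v_k$. Define $d_k$ by
$$\Psi(X_k)=w_k+d_k+v_k/p.$$
Then $0\le d_k\le\min(u_k/8,1/4)$, and $d_k=0$ if $w_k\ge1/4$.

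*Proof of (4.2).* By (3.2) we have $V\le1/2$. By (3.1) and Lemma 3.2,
$$W\le1+\frac{\ln3}t\le1+\frac{3.2}p.$$
It remains to control $\sum d_k$.

Suppose first that $W\le1/2$. Put $u_k'=\mathbb E[(2X_k)^{p/2};X_k>b]$, so that $u_k\le u_k'+v_k$. Since $2\sqrt{xy}\le x+y$, inequality (3.1) gives $u_i'u_j'\le A_{\{i,j\}}$ for $i\ne j$. Number the variables so that $u_1'$ is the largest. By Lemma 4.2,
$$\Big(\sum_{k\ge2}u_k'\Big)^2\le2\sum_{i<j}u_i'u_j'\le\frac32.$$
Thus $\sum_{k\ge2}u_k\le\sqrt{3/2}+1/2<2$, and $\sum d_k\le1/4+1/4$. This proves (4.2) when $W\le1/2$.

Now suppose that $W>1/2$. Fix $k$ with $w_k<1/4$, and let $\Sigma=\sum_{j\ne k}\bar X_j$. Since $W-w_k>1/4$, inequality (3.1) and Lemma 3.2 give
$$\mathbb E[e^{t\Sigma};\Sigma<T]\ge\tfrac12e^{t/4}.\tag{4.4}$$
For $b<x\le T$ we have
$$\min(x,\,1+x/T)\ge0.93\,h(x).$$
To see this, use $x\ge\sqrt{7/8}\,\sqrt{2x}$ and $1+x/T\ge2\sqrt{x/T}$ when $x\le2$, and use $1+x/T\ge2x/T$ when $x>2$.

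The function $(x+s)e^{-\theta s}$ is log-concave in $s$, and $e^{\theta T}\le T$. So on $0\le s\le T$ this function is at least $\min(x,1+x/T)$. It follows that
$$(0.93\,h(x))^pe^{ts}\le x^p+(x+s)_+^p\qquad(b<x\le T,\ s<T),$$
where the first term on the right covers $s<0$.

Put $s=\Sigma$ and integrate over $\{\Sigma<T\}$. Using (4.4), (3.1) and $0.93e^{\theta/4}>1.015$, we get
$$1.015^p\,h(x)^p\le4\,\mathbb E(x+\Sigma)_+^p.$$
Integrating in $x$ gives $u_k\le4\cdot1.015^{-p}A_{\{k\}}$. By Lemma 4.2,
$$\sum_kd_k\le\frac38\,1.015^{-p}\le\frac3{8ep\ln1.015}\le\frac{9.3}p.$$
Since $3.2+9.3+0.5=13$, this proves (4.2).

*Proof of (4.3).* Put $\gamma=13/p$. The hypothesis gives $W\le1+\gamma$ and $V\le p+13$. Define
$$F(y)=e^{\theta y-1}/\theta\quad(y\le1/\theta),\qquad F(y)=y\quad(y\ge1/\theta).$$
Then $F(y)\ge y_+$ and $0<(\ln F)'\le\theta$. For $y>0$ we have $(\ln F)'(y)=\min(\theta,1/y)$. In particular,
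$$(y+r)_+^p\le F(y)^p(1+e^{tr}),\qquad F(y+\gamma)^p\le CF(y)^p.\tag{4.5}$$
Apply the first of these with $r=\sum_{j\notin I}(\bar X_j-w_j)$, for which $\mathbb Ee^{tr}=1$. We obtain
$$A_I\le2\,\mathbb E\Big[F\Big(\sum_{i\in I}X_i+\sum_{j\notin I}w_j\Big)^p;\ X_i>b\text{ for all }i\in I\Big].\tag{4.6}$$
We estimate $\sum_IA_I$ in four parts, using (4.5) each time to discard $\gamma$.

(a) *The empty set.* We have $F(1)=e^{-0.65}/0.35<1.495$, so $A_\emptyset\le C\cdot1.495^p$.

(b) *Sets with $m\ge2$ elements.* If $x_1,\dots,x_m>b$, then
$$\frac{F(1+\sum x_i)}{\prod x_i}=\frac{1+\sum x_i}{\prod x_i}\le\frac{1+mb}{b^m}\le1.47\cdot0.8^{m-2}.$$
The total contribution of these sets is therefore at most
$$C\cdot1.47^p\sum_{m\ge2}0.8^{p(m-2)}\frac{V^m}{m!}\le C\cdot1.47^p\,V^2\exp(0.8^pV)\le Cp^2\,1.47^p.$$

(c) *Singletons $\{k\}$ with $w_k+u_k/8\ge1/4$.* Here $\Psi(X_k)\ge1/4$, so $W-w_k\le3/4+\gamma$. The function $F(x+3/4)/x$ is decreasing, and at $x=b$ it equals $e^{-0.125}/0.6125<1.45$. These singletons contribute at most $CV\,1.45^p\le Cp\,1.45^p$.

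(d) *The other singletons.* For these $d_k=u_k/8$. If $U$ is the sum of their $u_k$, then
$$W\le1+\gamma-U/8.$$
For $x>T$ we have $F(x+1)\le1.48x$. So in (4.6) the values $X_k>T$ contribute at most $Cp\,1.48^p$ in total.

For $b<x\le T$ we claim that
$$F(x+1)\le\tfrac32h(x).$$
If $x\ge2$, this says that $x+1\le\frac32x$. On $(b,2]$, the function $F(x+1)/\sqrt{2x}$ has logarithmic derivative at least $\frac13-\frac1{2x}>0$, and it equals $3/2$ at $x=2$. This proves the claim.

Since $(\ln F)'\ge1/3.1$ on $(-\infty,3.1]$, it follows that
$$F(x+1-U/8)\le\tfrac32h(x)\,e^{-U/25}\qquad(b<x\le T).$$
Thus the values $b<X_k\le T$ contribute at most
$$C\Big(\frac32\Big)^pUe^{-pU/25}\le\frac Cp\Big(\frac32\Big)^p.$$

All the other contributions are exponentially smaller than $(3/2)^p$. Lemma 4.2 now gives (4.3). ∎

*Remark.* Theorems 2.1, 2.2, 3.1 and 4.1 together give (1.3). Taking $p$-th roots, we see that in both cases each of $R_p$ and $D_p$ equals
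$$\frac32\Big(1-\frac{\ln p}p+O\Big(\frac1p\Big)\Big)\qquad(p\to\infty).$$
In particular, for all sufficiently large $p$, every square array has a column sum whose norm is at most $3/2$ times the largest norm of a row sum. No smaller constant works for all large $p$. Our estimates do not give the exact value of $D_p$ at a fixed $p$, and we do not know whether $D_p\le3/2$ for every $p$.

## References

1. M. G. Hahn and M. J. Klass, *Approximation of partial sums of arbitrary i.i.d. random variables and the precision of the usual exponential upper bound*, Ann. Probab. **25** (1997), 1451–1470.
2. P. Hitczenko and S. Montgomery-Smith, *A note on sums of independent random variables*, Contemp. Math. **234** (1999), 69–73; arXiv:math/9804068.
3. P. Hitczenko and S. Montgomery-Smith, *Measuring the magnitude of sums of independent random variables*, Ann. Probab. **29** (2001), 447–466; arXiv:math/9909054.
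4. W. B. Johnson, G. Schechtman and J. Zinn, *Best constants in moment inequalities for linear combinations of independent and exchangeable random variables*, Ann. Probab. **13** (1985), 234–253.
5. J. Kleinberg, Y. Rabani and É. Tardos, *Allocating bandwidth for bursty connections*, SIAM J. Comput. **30** (2000), 191–217.
6. R. Latała, *Estimation of moments of sums of independent real random variables*, Ann. Probab. **25** (1997), 1502–1513.
7. M. Molinaro, *Stochastic $\ell_p$ load balancing and moment problems via the L-function method*, Proc. ACM–SIAM Symposium on Discrete Algorithms, 2019; arXiv:1810.05245.
8. I. Pinelis, *Exact Rosenthal-type bounds*, Ann. Probab. **43** (2015), 2511–2544.
9. A. Taylor and W. Zwicker, *A characterization of weighted voting*, Proc. Amer. Math. Soc. **115** (1992), 1089–1094.
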